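# On the slowest divergence of gradients in RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradients of a recurrent neural network (RNN) stay bounded when its orbit converges to a stable cycle, and explode exponentially along typical chaotic orbits. We determine how little growth suffices to leave the first regime. Let $\Gamma_T$ be the largest sum of Jacobian norms that backpropagation meets within $T$ steps. Consider a piecewise-linear RNN with $M\ge2$ latent dimensions and a bounded orbit that stays away from the borders of its linear regions. We prove that either the orbit converges to a stable cycle, or $\Gamma_T\ge cT^{(M+1)/M^2}$ for all $T$. Explicit networks show that this exponent is optimal for every $M$. For smooth RNNs, including LSTMs and GRUs, the gap holds with exponent $(M+1)/(2M^2+M)$. Among smooth maps, this asymptotic loss of a factor two is unavoidable. Finally, every chaotic piecewise-linear RNN can be enlarged so that, on an open set of initial states, its output has exactly the original long-run statistics while its gradients are $O(T^\varepsilon)$.

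## 1 Introduction

Backpropagation through time (BPTT) multiplies Jacobians along an orbit, and these products may vanish or explode [2, 3]. Mikhaeil, Monfared and Durstewitz [1] related this behavior to the limiting dynamics of the RNN. They obtained bounded gradients on stable cycles, subexponential Jacobians on quasi-periodic attractors, and exponential explosion on chaotic ones. They concluded that explosion is unavoidable in reconstructing a chaotic system, a task they assess through state-space distributions and power spectra.

Two questions about the reach of these results remain. First, can the guarantee for stable cycles be extended to richer dynamics if we accept, say, logarithmic growth? Second, how fast must gradients grow if an RNN only has to reproduce the long-run statistics of a chaotic system?

Here we show that the guarantee cannot be extended in this way. The sum through which [1] bounds the gradients is either bounded or grows at least like a power of $T$. For piecewise-linear RNNs we find the exact power: $3/4$ in two dimensions, $4/9$ in three, and $(M+1)/M^2$ in general. The networks that approach this power can also drive any given chaotic piecewise-linear RNN without changing its statistics. Hence these statistics force neither exponential growth nor any power of $T$ that is independent of the dimension.

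## 2 Related works

*Exploding and vanishing gradients.* The link between Lyapunov exponents and BPTT is developed in [1, 4]. Hess et al. [5] bound gradients by forcing the RNN with data, and introduce the shallow architecture used below. Our networks run without data. Linear growth of sensitivities near bifurcations is studied in [6]. Models that smoothly embed a system inherit its Lyapunov exponents [7], but matching statistics does not require an embedding.

*Growth of derivatives in dynamical systems.* Sufficiently regular contraction along an orbit implies convergence to a stable cycle [8, Corollary S.5.2], [9]. These criteria are qualitative. We borrow the term "growth gap" from Polterovich and Sodin [10], who found a different gap for interval diffeomorphisms. Closest to our lower bound, Frączek and Polterovich [11] prove dimension-dependent growth of the global Lipschitz constants of iterates under mixing assumptions. We use derivatives along a single orbit and assume no mixing. We know of no earlier sharp rate in this setting. Lemma 1 is a finite-time form of a classical argument going back to Perron [12].

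*Computation and atypical orbits.* Encoding stacks by affine contractions is due to [13, 14, 15], and the correspondence between precision and memory appears in [16]. Our addition is a schedule for moving and erasing memory that makes the backpropagated sums as small as possible. It is also known that open sets of orbits can behave very differently from orbits typical for an invariant measure [17, 18]. Those examples rest on homoclinic tangencies and, to our knowledge, give no polynomial bound on these sums.

## 3 Theoretical analysis: How slowly can gradients diverge?

### 3.1 Preliminaries: Backpropagated sums

We consider autonomous RNNs $z_{t+1}=F(z_t)$, with $F:\mathbb R^M\to\mathbb R^M$ continuous, and differentiable along the orbit. Norms are Euclidean or spectral. Put

$$
\Phi(s,t)=\frac{\partial z_s}{\partial z_t},\qquad \Phi(t,t)=I,\qquad
\Gamma_T=\max_{s\le T}\sum_{t=1}^{s}\|\Phi(s,t)\|. \tag{1}
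$$

For a parameter $\theta$, BPTT computes

$$
\frac{\partial z_s}{\partial\theta}=\sum_{t=2}^s\Phi(s,t)\frac{\partial^+z_t}{\partial\theta},
$$

where $\partial^+$ is the immediate derivative. If the immediate derivatives and $\partial\mathcal L_T/\partial z_T$ are bounded, the gradient of the loss $\mathcal L_T$ at time $T$ is therefore $O(\Gamma_T)$. This is how the gradient bounds in Theorems 1 and 4 of [1] are obtained.

Conversely, for some $s\le T$ and some coordinate $i$, the error signals $\partial z_{s,i}/\partial z_t$ have total size at least $\Gamma_T/M$. Our lower bounds concern this total size. They cannot hold for the signed sum, whose terms may cancel: a fixed point with Jacobian $-I$ has $\Gamma_T=T$ and bounded parameter derivatives.

A *shallow piecewise-linear RNN* (shPLRNN) [5] has the form

$$
F(z)=Az+W_1\phi(W_2z+h_2)+h_1,\qquad \phi=\max(0,\cdot), \tag{2}
$$

with any finite number of hidden units. It includes the PLRNN $Az+W\phi(z)+h$ and the standard ReLU RNN $\phi(Wz+h)$ of [1]. Its *borders* are the sets on which a pre-activation vanishes. An orbit *has a margin* if its distance from the borders is bounded below by a positive number.

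A $k$-cycle, $k\ge1$, is *stable* if $F$ is $C^1$ near it and $DF^k$ has spectral radius below one on it. Constants $c,C>0$ may change from line to line but never depend on time.

### 3.2 Fixed points and cycles: A gap above bounded gradients

**Theorem 1.** *Let $(z_t)$ be a bounded orbit. Assume one of the following.*

*(a) $F$ is $C^2$. Put $\alpha=(M+1)/(2M^2+M)$.*

*(b) $F$ is an shPLRNN, $M\ge2$, and the orbit has a margin. Put $\alpha=(M+1)/M^2$.*

*If the orbit converges to a stable cycle, then $\sup_T\Gamma_T<\infty$. Otherwise there is $c>0$ such that*

$$\Gamma_T\ge cT^\alpha\qquad\text{for all }T\ge1.$$

The theorem follows from a finite-time inequality.

**Proposition 1.** *Let $0<\kappa\le1$ and $K\ge0$. Suppose that, for each $t\le T$, we have $\|z_t\|\le R$, the map $F$ is $C^1$ on the closed ball of radius $\kappa$ about $z_t$, and on that ball*

$$\|DF(w)-DF(z_t)\|\le K\|w-z_t\|.$$

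*Put $\rho=\min\{\kappa/2,\,1/(12K\Gamma_T)\}$, with $1/0=\infty$. If the orbit does not converge to a stable cycle, then*

$$
T\le C\left(\rho^{-M}\,\Gamma_T^{M^2/(M+1)}+\Gamma_T\ln(2\Gamma_T)\right), \tag{3}
$$

*where $C$ depends only on $M$ and $R$.*

*Proof.* See Appx. A.2.1. ∎

*Proof of Theorem 1.* Suppose the orbit converges to a stable cycle. Choose $P$ with $\|DF^P\|\le1/2$ on the cycle. Then $\|\Phi(t+P,t)\|\le3/4$ for all large $t$. One-step Jacobians are bounded, so $\|\Phi(s,t)\|\le C(3/4)^{(s-t)/P}$ and $\Gamma_T$ is bounded.

Otherwise, (3) holds for every $T$ with fixed $R,\kappa,K$. In case (a), $\rho^{-1}\le C\Gamma_T$. In case (b), we may take $K=0$, so $\rho$ is constant. In both cases the first term of (3) is $O(\Gamma_T^{1/\alpha})$. So is the second, because $1/\alpha>1$. ∎

**Remark 1.** Case (a) covers every orbit of an autonomous tanh RNN, GRU or LSTM, since these orbits are bounded. For an LSTM, $M$ counts both hidden and cell states. Its cell states are bounded because its forget gates stay below a constant smaller than one.

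**Remark 2.** For an shPLRNN orbit that approaches the borders without touching them, (3) still applies with $\kappa$ depending on $T$. It then trades gradient growth against distance from the borders.

### 3.3 Aperiodic dynamics: Sharpness of the exponents

In case (b), packing balls of radius proportional to $1/\Gamma_T$ would give the exponent $1/M$. Proposition 1 gains more by using the times at which a perturbation reaches its greatest length. The resulting exponent is exact.

**Theorem 2.** *For every $M\ge2$ and $\varepsilon>0$ there is an shPLRNN on $\mathbb R^M$ with a nonempty open set of initial states whose orbits are bounded, have a margin, converge to no cycle, and satisfy*

$$\Gamma_T\le C\,T^{(M+1)/M^2+\varepsilon}.$$

*Proof.* See Appx. A.2.2. ∎

The network runs a counter whose digits are spread over its $M$ coordinates. Perturbations accumulate in a coordinate until it is emptied and reset. Emptying it moves its digits into the other coordinates and makes them more sensitive. The exponent results from balancing these two costs.

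Theorem 2 allows many hidden units. If every unit is counted, the order of the exponent is unchanged.

**Corollary 1.** *Consider PLRNNs, or standard ReLU RNNs, with $L$ units, and bounded orbits with a margin that do not converge to a stable cycle. For large $L$, the infimum of the exponents $\alpha$ for which such an orbit has $\Gamma_T=O(T^\alpha)$ lies between $(L+1)/L^2$ and $C_0/L$, where $C_0$ is an absolute constant.*

*Proof.* See Appx. A.2.2. ∎

For large $M$, the exponent in case (a) is about half that in case (b). This difference is real.

**Theorem 3.** *There is an absolute constant $M_0$ such that, for every $M>M_0$ and $\varepsilon>0$, some $C^\infty$ map of $\mathbb R^M$ has a bounded orbit that converges to no cycle and satisfies*

$$\Gamma_T\le C\,T^{1/(2(M-M_0))+\varepsilon}.$$

*Proof.* See Appx. A.2.3. ∎

The reason is that multiplication lets a map identify a very small digit without amplifying the error it already carries. Each coordinate can then hold twice as many digits at the same sensitivity.

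### 3.4 Chaotic dynamics

We now turn to the second question. The measure $\mu$ below may have arbitrarily large entropy and Lyapunov exponents.

**Theorem 4.** *Let $f$ be an shPLRNN on $\mathbb R^N$. Let $\mu$ be a compactly supported ergodic invariant probability measure that gives no mass to the borders. For every $M\ge2$ and $\varepsilon>0$ there is an shPLRNN on $\mathbb R^{M+1+N}$ with a nonempty open set of initial states whose orbits are bounded and have the following properties.*

*(i) The last $N$ coordinates $x_t$ satisfy, for every $k\ge0$ and continuous $\psi$,*

$$
\lim_{T\to\infty}\frac1T\sum_{t=1}^T\psi(x_t,\dots,x_{t+k})
=\int\psi\big(x,f(x),\dots,f^k(x)\big)\,d\mu(x).
$$

*(ii) For the full network, $\Gamma_T\le C\,T^{(M+1)/M^2+\varepsilon}$.*

*Moreover, for every $\varepsilon>0$, property (i) and $\Gamma_T=O(T^\varepsilon)$ can be achieved by a PLRNN, or by a standard ReLU RNN, with $x_t$ an affine readout.*

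*Proof.* See Appx. A.2.4. ∎

By (i), the limiting state-space distribution and all autocovariances, and hence the spectral measure, are those of $(f,\mu)$. These are the objects compared in the experiments of [1]. The construction adapts the sparse teacher forcing of that paper. The network resets its own chaotic component at intervals of order $\log t$.

**Remark 3.** Theorem 4 is consistent with exponential growth along latent orbits that are typical for a chaotic invariant measure. It shows that this typicality cannot be inferred from the output statistics, even when they are exact on an open set of initial states.

## 4 Discussion and conclusions

Within the classes of Theorem 1, convergence to a stable cycle is equivalent to bounded backpropagated sums, and every other bounded orbit incurs polynomial growth. For shPLRNNs, the critical power is exactly $(M+1)/M^2$. At the cost of $N+1$ further dimensions, the same growth is compatible with the exact statistics of an $N$-dimensional chaotic RNN.

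The constructions establish what can be represented, and we do not claim that training finds them. Their weights are finely tuned. The statistics in Theorem 4 also converge slowly, since uninterrupted chaotic segments have only logarithmic length.

Two cases remain open. The map in Theorem 3 is not a tanh RNN, LSTM or GRU, so these particular architectures might have a wider gap. We also do not know the best bound for piecewise-linear orbits without a margin.

## A Appendix

### A.1 Theorems: Preliminaries

#### A.1.1 Estimates along an orbit

Assume the regularity hypotheses of Proposition 1. Write $G=\Gamma_T\ge1$ and $\gamma=1+1/(2G)$. Then $\gamma\le3/2$ and $\ln\gamma\ge1/(3G)$.

**Lemma 1.** *For $s\le T$,*

$$S_s:=\sum_{t=1}^s\gamma^{s-t}\|\Phi(s,t)\|\le2G.$$

*Proof.* Use $\gamma^{s-t}=1+(\gamma-1)\sum_{k=t}^{s-1}\gamma^{k-t}$ and $\Phi(s,t)=\Phi(s,k)\Phi(k,t)$. These give

$$
S_s\le G+(\gamma-1)\sum_{k<s}\|\Phi(s,k)\|S_k\le G+\tfrac12\max_{k<s}S_k.
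$$

Induction from $S_1=1$ proves the claim. ∎

Define the symmetric convex sets

$$V_t=\{v:\ \|\Phi(s,t)v\|\le\rho\ \text{ for all }t\le s\le T\}.$$

Each contains the ball of radius $\rho/G$ and lies in the ball of radius $\rho$.

**Lemma 2.** *For $v\in V_t$ and $t\le s\le T$,*

$$
\|DF^{s-t}(z_t+v)\|\le4G\gamma^{t-s},\qquad
\|F^{s-t}(z_t+v)-z_s\|\le4G\rho\gamma^{t-s}.
$$

*Proof.* Put $d_s=F^{s-t}(z_t+v)-z_s$. Suppose $\|d_k\|\le2\rho\le\kappa$ for $t\le k<s$. Then $d_{k+1}=DF(z_k)d_k+r_k$ with $\|r_k\|\le2K\rho^2$. Thus

$$
\|d_s\|=\Big\|\Phi(s,t)v+\sum_{k=t}^{s-1}\Phi(s,k+1)r_k\Big\|\le\rho+2KG\rho^2\le2\rho.
$$

By induction, this holds for all $t\le s\le T$.

Consequently $E_k=DF(z_k+d_k)-DF(z_k)$ has norm at most $2K\rho$. The matrices $\Psi_s=DF^{s-t}(z_t+v)$ satisfy

$$\Psi_s=\Phi(s,t)+\sum_{k=t}^{s-1}\Phi(s,k+1)E_k\Psi_k.$$

By Lemma 1,

$$
\gamma^{s-t}\|\Psi_s\|\le2G+6KG\rho\max_{t\le k<s}\gamma^{k-t}\|\Psi_k\|.
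$$

Since $6KG\rho\le1/2$, induction gives the first estimate. Integrating it along the segment from $0$ to $v$, which lies in $V_t$, gives the second. ∎

**Lemma 3.** *Let $T_0=\lfloor T/4\rfloor$ and suppose $\gamma^{T_0}\ge48G^3$. If two of the sets $z_t+V_t$, $t\le T_0$, intersect, then the orbit converges to a stable cycle.*

*Proof.* Let their indices be $t<t+p\le T_0$. Applying Lemma 2 twice to a common point gives

$$\|z_{s+p}-z_s\|\le8G\rho\gamma^{T_0-s}\qquad(T_0\le s\le T-p).$$

Choose a multiple $P$ of $p$ in $[T_0,2T_0)$. Sum over $s=2T_0,2T_0+p,\dots,2T_0+P-p$. Since $(1-1/\gamma)^{-1}\le3G$,

$$\|F^P(z_{2T_0})-z_{2T_0}\|\le24G^2\rho\gamma^{-T_0}\le\frac{\rho}{2G}.$$

On the closed ball of radius $\rho/G$ about $z_{2T_0}$, Lemma 2 gives $\|DF^P\|\le4G\gamma^{-T_0}\le1/12$. Hence $F^P$ is a contraction of this ball into its interior. Its fixed point lies on a stable cycle that attracts the orbit. ∎

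#### A.1.2 Stack machines as shPLRNNs

Fix $b\ge2$ and put $\beta=4(b+1)$. The alphabet consists of the digits $0,\dots,b-1$, a separator $\#$, and a tally symbol $\bullet$. The *weight* of a word with $j$ tally symbols and $k$ other symbols is $4^j\beta^k$.

A machine has $M$ stacks and control states $q=1,\dots,Q$. State $q$ acts on one stack $i(q)$. It pushes a fixed symbol, clears the stack, or pops the top symbol. The next state depends on $q$ and on the symbol popped, if any. Our machines never halt or pop an empty stack.

**Lemma 4.** *Given a machine and an initial configuration, there is an shPLRNN on $\mathbb R^M$, with $A=0$ and $O(M+bQ)$ hidden units, with the following properties for every $z_1\in(-3,-2)^M$.*

*(i) The states $z_2,z_3,\dots$ encode the successive configurations. The orbit is bounded and has a margin. Configurations with different control states have codes at distance at least one.*

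*(ii) We have $DF(z_1)=0$. For $2\le t\le s$, the matrix $\Phi(s,t)$ is diagonal. Its $i$-th entry is zero if stack $i$ is cleared in between. Otherwise it is the weight of stack $i$ at time $t$ divided by its weight at time $s$.*

*Proof.* Put $g_\bullet(y)=y/4$. Number the other symbols $a=0,\dots,b$ and put $g_a(y)=\frac12+(2a+y)/\beta$. The intervals $I_a=g_a([0,1])$, including $I_\bullet$, are disjoint subsets of $[0,1]$.

Encode words, top symbol first, by $[\varnothing]=0$ and $[aw]=g_a([w])$. Encode a configuration by

$$z=([w_1],\dots,[w_M])+2q\,e_{i(q)}.$$

Let $\zeta$ encode the initial configuration. Define $H_i(y)=y e_i$ on $[0,1]$ and $H_i(y)=\zeta_i e_i$ on $[-3,-2]$. For each $q$ with $i(q)=i$, writing $q'$ for the appropriate next state, put

$$
H_i(2q+y)=2q'e_{i(q')}+
\begin{cases}
g_a(y)e_i,& q\text{ pushes }a,\ y\in[0,1],\\
g_a^{-1}(y)e_i,& q\text{ pops},\ y\in I_a,\\
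0,& q\text{ clears},\ y\in[0,1].
\end{cases}
$$

Thus $H_i$ is affine on each of finitely many disjoint compact intervals. Extend these formulas to slightly larger disjoint intervals. Interpolate linearly across the gaps, and continue by constants at both ends. Then $H_i$ is a constant plus a combination of ReLUs, two per interval.

The map $F(z)=\sum_iH_i(z_i)$ has the form (2), sends the cube to $\zeta$, and executes one instruction per step. Enlarging the intervals provides the margin, and the offsets $2q$ separate the control states. A push or pop has derivative equal to the old weight divided by the new one. A clear has derivative zero, and untouched stacks have derivative one. Multiplication gives (ii). ∎

#### A.1.3 From shPLRNNs to PLRNNs and standard RNNs

Let $A=0$ in (2). Put $W=W_2W_1$ and $h=W_2h_1+h_2$. Then $u_t=W_2z_t+h_2$ and $y_t=\phi(u_t)$ satisfy

$$u_{t+1}=W\phi(u_t)+h,\qquad y_{t+1}=\phi(Wy_t+h).$$

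These are a PLRNN and a standard ReLU RNN. With $D_t=\operatorname{diag}\phi'(u_t)$, their Jacobians for $t<s$ are

$$W_2\Phi(s,t+1)W_1D_t\quad\text{and}\quad D_sW_2\Phi(s,t+1)W_1.$$

Their sums (1) are therefore at most $1+\|W_1\|\|W_2\|\Gamma_T$. Margins are preserved. So is non-convergence to a cycle, because $z_{t+1}=W_1y_t+h_1$.

To preserve open sets of initial states, add for each coordinate $i$ two hidden units with constant pre-activation $-1$ and outgoing weights $\pm e_i$. This leaves $F$ unchanged, and $W_1$ now maps the open positive orthant onto the latent space. Given a nonempty open set of initial states for $F$, the positive vectors $u$ with $W_1u+h_1$ in that set form a nonempty open set. From there, both new networks follow the desired orbits after one step.

Finally, adding one unit per coordinate with zero outgoing weights makes $W_2$ injective. Its bias can be chosen to preserve the margin. Then $z_t$ is an affine readout of $u_t$, and $z_{t+1}$ is one of $y_t$.

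### A.2 Theorems: Proofs

#### A.2.1 Proof of Proposition 1

If $\gamma^{T_0}<48G^3$, then $T_0\le3G\ln(48G^3)$ and (3) follows. Otherwise, by Lemma 3, the sets $z_t+V_t$, $t\le T_0$, are disjoint. They lie in the ball of radius $R+1$, so

$$\sum_{t\le T_0}\operatorname{vol}V_t\le C. \tag{4}$$

Put $a_t=\max_{t\le s\le T}\|\Phi(s,t)\|$ and $a=G^{M/(M+1)}$. We count the times $t\le T_0$ in two groups.

*Times with $a_t\le a$.* Here $V_t$ contains a ball of radius $\rho/a$. By (4), there are at most $C\rho^{-M}a^M$ such times.

*Times with $a_t>a$.* Choose a time $s=s(t)\in[t,T]$ and a unit vector $v$ with $\|\Phi(s,t)v\|=a_t$. The unit vector $u=\Phi(s,t)v/a_t$ satisfies

$$\|\Phi(k,s)u\|=\|\Phi(k,t)v\|/a_t\le1\qquad(s\le k\le T).$$

Thus $V_s$ contains $\rho u$ as well as the ball of radius $\rho/G$. By convexity,

$$\operatorname{vol}V_s\ge c\rho^MG^{-(M-1)}.$$

By (4), the times $s(t)$ take at most $C\rho^{-M}G^{M-1}$ distinct values in $[1,T_0]$. Each value arises from at most $G/a$ times $t$, because $\sum_t\|\Phi(s,t)\|\le G$.

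Lemma 1 also gives $1\le a_t\le2G\gamma^{t-s(t)}$, so $s(t)-t\le3G\ln(2G)$. At most $3G\ln(2G)$ times $t\le T_0$ therefore have $s(t)>T_0$.

Adding the counts yields

$$T_0\le C\rho^{-M}\big(a^M+G^M/a\big)+3G\ln(2G).$$

Both terms in parentheses equal $G^{M^2/(M+1)}$. Since $T\le4T_0+3$, this proves (3). ∎

#### A.2.2 Proof of Theorem 2 and Corollary 1

Fix an integer $m$ with $1\le m\le M$.

*Blocks.* A block of level $n$ consists of $n$ symbols on top of a separator. In a *digit block* all $n$ symbols are digits, and in a *tally block* all are $\bullet$. To move a block, push $\#$ on the destination, then transfer symbols one at a time until $\#$ is popped from the source. This takes $2n+2$ instructions and reverses the block. Moving it back restores it.

*The program.* At the start of a round of level $n$, each stack holds $m$ digit blocks. Stack 2 also has a tally block on top. The top block of stack 1 is the *fast counter*. The other $mM-1$ digit blocks, read stack by stack from top to bottom, form the *slow counter*. Least significant digits come first. We start at level 1 with all digits zero. A round runs as follows.

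1. Move the tally block to stack 1 and back.

2. Push $\#$ on stack 2. Pop stack 1 until a symbol other than $b-1$ appears, pushing one $\bullet$ on stack 2 for each $b-1$ removed.
   - If that symbol is a digit $d$, push $d+1$ on stack 1. Pop stack 2 through its top separator, pushing $0$ on stack 1 for each $\bullet$. The fast counter has increased by one, and the round ends.
   - If it is $\#$, the fast counter has overflowed and has been replaced by a second tally block on stack 2. Continue with step 3.

3. For $i=1,\dots,M$ in turn, move all blocks of stack $i$ to the other stacks, in a fixed pattern that leaves at most $m+1$ digit blocks on each. Clear stack $i$, then return its blocks in reverse order. During the outward moves, add one to the slow counter, keeping the carry in the control state.

4. If the slow counter also overflowed, repeat the moves of step 3 without adding. Put one more $0$, or $\bullet$, on each block as it returns. This raises the level to $n+1$.

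5. Move the upper tally block from stack 2 to stack 1, writing $0$ for each $\bullet$. This restores the fast counter and ends the round.

The pattern in step 3 exists because only $mM-1$ digit blocks remain, and

$$mM-1\le(m+1)(M-1)\iff m\le M. \tag{5}$$

The program contains $O(mM)$ block moves, each with its own $O(b)$ control states. Hence $Q=O(bmM)$. Let $F$ be the network supplied by Lemma 4.

*Timing.* From here on, constants may depend on $M$ and $b$, but not on $n$. Level $n$ consists of $b^{mMn}$ rounds, each of length $O(n)$. Step 3 occurs in every $b^n$-th round. If time $T$ belongs to level $n$, then

$$T\ge b^{mM(n-1)}. \tag{6}$$

Step 3 occurs infinitely often, with gaps tending to infinity. The control state is therefore not eventually periodic. By Lemma 4(i), the orbit converges to no cycle.

*Weights.* During level $n$ there are at most $2n+2$ tally symbols and a bounded number of separators. Each stack holds at most $mn$ digits in steps 1–2, and at most $(m+1)(n+1)$ in steps 3–5. Its weight is thus at most

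$$C16^n\beta^{mn}\ \text{ in steps 1–2},\qquad C16^n\beta^{(m+1)n}\ \text{ in steps 3–5}.$$

*Backpropagated sums.* Let $s$ belong to level $n$. By Lemma 4(ii), $\|\Phi(s,t)\|$ is at most the largest stack weight at time $t$. It is zero if a complete step 3 lies between $t$ and $s$. The remaining times $t$ include $O(nb^n)$ instructions from steps 1–2 and $O(n)$ from steps 3–5. Since $b\le\beta$,

$$
\sum_{t\le s}\|\Phi(s,t)\|
\le Cn16^n\big(b^n\beta^{mn}+\beta^{(m+1)n}\big)
\le C\big(32\beta^{m+1}\big)^n. \tag{7}
$$

Together with (6), this gives $\Gamma_T\le CT^{\alpha}$ with

$$\alpha=\frac{\ln(32\beta^{m+1})}{mM\ln b}.$$

For $m=M$, this tends to $(M+1)/M^2$ as $b\to\infty$. Theorem 2 follows.

For Corollary 1, take $m=1$ and $b=2$. Then $\alpha<13/M$, and the network has $O(M)$ hidden units, with an absolute implied constant. Choose $M$ proportional to $L$, pad with inactive units, and apply Appx. A.1.3. The lower bound is Theorem 1(b). ∎

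#### A.2.3 Proof of Theorem 3

*Smooth programs.* We now allow bounded real registers, polynomial assignments, and branches according to which of finitely many disjoint compact intervals contains a register. These include the stack operations of Appx. A.1.2.

Store the control state in one extra coordinate. The pairs consisting of a control state and a branch occupy disjoint compact sets. On a neighborhood of each, use the corresponding polynomial assignment and a constant next control state. A partition of unity joins these into one $C^\infty$ map. Along the computation, its derivatives are those of the assignments.

*The program.* At level $n$, each of $k$ storage registers holds the code of $2n$ digits. Together they form a counter, initially zero. We also use two scratch stacks, three real registers $u,v,\sigma$, and a fixed number of tally stacks. The tally stacks store $n$ and run loops of length at most $n$, nested to bounded depth. The total dimension is $M=k+M_0$, with $M_0$ independent of $k$ and $b$.

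In one round, each storage register $x$ is treated in turn.

1. Pop $n$ digits onto the first scratch stack.
2. Transfer the other $n$ digits onto the second scratch stack by the routine below.
3. Clear $x$, return all digits to it, and clear the scratch stacks.

During the outward transfers, the digits written are those of the counter plus one. After an overflow, increase $n$ and push two more zeros on each storage register. In every round, also clear each tally stack, saving its contents temporarily on a spare one. The spare is cleared too.

*Reading small digits.* Choose a polynomial $p$ such that, on every digit interval,

$$p(I_a)\subset I_a,\qquad |p'|\le1/\beta.$$

It exists by $C^1$ approximation of a smooth function equal to the midpoint of $I_a$ on each $I_a$.

Write $\sigma_j=\beta^{-j}$. The routine first divides $x$ by $\beta$, $n$ times. Then $x=\sigma_n[w]$, where $w$ is the remaining word. It repeats the following $n$ times.

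- Set $u:=x$. For $j=n,\dots,1$, perform the *stage* $u:=\sigma_{j-1}p(u/\sigma_j)$.
- If $a$ is the top digit of $w$, then $u/\sigma_j\in I_a$ at the start of each stage. Hence finally $u\in I_a$. Branch on this interval to read $a$.
- Compute $\sigma=\sigma_n$ afresh and set $x:=\beta(x-g_a(0)\sigma)$. This removes $a$ from $w$.

To compute $\sigma_j$, set $\sigma:=1$ and divide it by $\beta$, $j$ times. A stage computes $\sigma_j$, sets $v:=0$, and applies Horner's rule. For each coefficient $p_l$ of $p$, in decreasing order of degree, it executes

$$v:=vu;\qquad v:=\beta v\ \ (j\text{ times});\qquad v:=v+p_l\sigma. \tag{8}$$

It ends with $u:=\beta v$. The loop over coefficients is written out in the finite control.

*Derivatives.* Constants may depend on $k,b,p$, but not on $n$ or $j$. Before each execution of (8), $|u|,|v|\le C\sigma_j$. The map (8) is $v\mapsto\beta^jvu+p_l\sigma$. It and all its initial segments therefore have partial derivatives bounded by $C$. A perturbation introduced partway through (8) gains a factor of at most $C\beta^j$ by its end.

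A stage contains a fixed number of executions of (8). A perturbation introduced during a stage is thus amplified by at most $C\beta^n$ within it. A perturbation of $u$ present at the start of a stage is amplified by at most $C$ within it, and by $|\beta p'|\le1$ across the whole stage. Earlier perturbations of $v$ and $\sigma$ are overwritten. Hence the constants do not compound over stages.

Neither $u$ nor $v$ is ever used in an assignment to a storage register. While $x$ is read, its own perturbation is multiplied by $\beta$ for $n$ steps, by $1/\beta$ for $n$ steps, and by $\beta$ for $n$ more steps. It is then erased. Pushes only contract. Its gain between any two times is therefore at most $\beta^n$.

A perturbation of $\sigma$ enters a storage register at most once, with a factor at most $\beta$. Copying $x$ into $u$ adds only the bounded gain just established. The scratch and tally stacks have weights at most $C\beta^n$. Altogether,

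$$\|\Phi(s,t)\|\le C\beta^n\qquad\text{for }s\text{ in level }n.$$

After one complete round, no earlier perturbation remains in $\sigma$ or the auxiliary stacks. After two, none remains in the storage registers. After three, none remains in $u$ or $v$. A round has length polynomial in $n$, so $\Gamma_T\le C(2\beta)^n$ during level $n$.

Level $n$ has $b^{2kn}$ rounds, so $T\ge b^{2k(n-1)}$ during that level. Thus $\Gamma_T\le CT^{\alpha}$ with

$$\alpha=\frac{\ln(2\beta)}{2k\ln b}\longrightarrow\frac1{2k}\qquad(b\to\infty).$$

Level changes occur infinitely often with gaps tending to infinity. The control state is not eventually periodic, so the orbit converges to no cycle. ∎

#### A.2.4 Proof of Theorem 4

Near $\operatorname{supp}\mu$, the linear term of $f$ can be represented by ReLUs that are always active. We may therefore write

$$f(x)=B_1\phi(B_2x+c_2)+c_1.$$

By Birkhoff's ergodic theorem, we can choose $x^*\in\operatorname{supp}\mu$ whose orbit avoids the borders and along which every continuous function has time average equal to its $\mu$-integral. This orbit stays in $\operatorname{supp}\mu$. Put $\Lambda=\max\{2,\|B_1\|\|B_2\|\}$.

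Take the network $F$ of Appx. A.2.2 with $m=M$ and $b\ge\Lambda^4$ sufficiently large. Define a gate $\chi(z)=\sum_i\chi_i(z_i)$ using the intervals of Lemma 4. The function $\chi_i$ equals $1/M$ on $[-3,-2]$. It is zero on $[0,1]$ and on the intervals of the control states of step 1, and one on the remaining intervals. Extend it as in that lemma. Along the orbit, $\chi$ is locally constant, takes values in $\{0,1\}$, and vanishes exactly during step 1.

Choose $\Theta$ so that all entries of $B_2x+c_2-\Theta\mathbf1$ are negative on $\operatorname{supp}\mu$. The required shPLRNN is

$$
\begin{aligned}
z_{t+1}&=F(z_t),\qquad r_{t+1}=\chi(z_t),\\
x_{t+1}&=B_1\phi(B_2x_t+c_2-\Theta r_t\mathbf1)+c_1+\big(\phi(r_t+1)-1\big)(x^*-c_1).
\end{aligned}
$$

For $x_t$ near $\operatorname{supp}\mu$, we have $x_{t+1}=f(x_t)$ if $r_t=0$, and $x_{t+1}=x^*$ if $r_t=1$.

Start with $z_1\in(-3,-2)^M$ and $(r_1,x_1)$ in a small neighborhood of $(1,x^*)$. Then $r_2=1$ and $x_3=x^*$. Step 1 lasts $4n+4$ instructions at level $n$. In each round, the output therefore runs through

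$$x^*,f(x^*),\dots,f^{4n+4}(x^*)$$

and then waits at $x^*$. The full orbit is bounded and never lies on a border.

*(i)* Consider the first $j$ rounds of level $n$. Step 2 takes $O(j)$ instructions in total, since $j$ increments of a counter starting at zero change at most $2j$ digits. Steps 3–5 take $O(nj/b^n)=O(j)$ instructions. Step 1 takes $(4n+4)j$.

Each level has finitely many rounds, and an unfinished round has length $O(\log T)$ by (6). Waiting times thus have density zero. For fixed $k$, so do the windows of length $k+1$ that cross the end of a run. Within a run, the average of $\psi$ is a Birkhoff average at $x^*$ of the continuous function $x\mapsto\psi(x,\dots,f^k(x))$. The run lengths tend to infinity, which proves (i).

*(ii)* Since $\chi$ is locally constant, the Jacobians split into a $z$-block and an $(r,x)$-block. The first obeys (7). In the second, the $r$-row of every one-step Jacobian vanishes. Also, $\|\partial x_{t+1}/\partial x_t\|\le\Lambda$, and this derivative is zero when $r_t=1$. The derivative $\partial x_{t+1}/\partial r_t$ is bounded.

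The second block of $\Phi(s,t)$ thus has norm at most $C\Lambda^{s-t}$. For $s$ in level $n$, it vanishes when $s-t>4n+5$. Its total contribution is at most $C\Lambda^{4n}\le C\beta^n$, which is absorbed by (7). This proves (ii).

For the final assertion, take $M$ large and apply Appx. A.1.3. ∎
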